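# Low-Noise Kernel Meta-Learning Can Require Superpolynomially Many Fourier Features and Tasks with Four Shots

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit kernel meta-learning learns a translation-invariant kernel from $T$ tasks. It then runs kernel ridge regression with $M$ Fourier features on the $n$ examples of a new task. Its guarantee degrades polynomially as the regularization parameter $\lambda$ decreases. We ask whether this is avoidable when the model is exactly right: tasks are noisy samples of a stationary Gaussian process on $\{0,1\}^d$, input distributions may vary across tasks, and $\lambda$ denotes the Bayes-optimal value.

For $n\le2$ it is avoidable, since $\mathrm{poly}(d)$ weighted frequencies and tasks achieve any constant excess risk at every noise level. For $n=4$ it is not. A small constant excess risk can require $M$ and $T$ to be at least $\min\{1/\lambda,\ d^{\Omega(\log d/\log\log d)}\}/\mathrm{poly}(d)$. The bound on $M$ holds for all frequencies, weights and regularization parameters, and the bound on $T$ holds for every meta-algorithm. Both are tight up to $\mathrm{poly}(d)$ factors when the minimum equals $1/\lambda$. For $d=n^2$ and exponentially small noise, excess risk $o(1/n)$ can require $\exp(\Omega(n/\log n))$ frequencies and tasks. The hard environments are built from matching vector codes.

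## 1 INTRODUCTION

When a regression task has only a few examples, the choice of kernel matters a great deal. Falk et al. [2022] propose to learn it from related tasks. Their method, Implicit Kernel Meta-Learning (IKML), represents a spectral measure by a neural network, samples $M$ frequencies from it, and applies kernel ridge regression (KRR).

Their excess risk bound contains inverse powers of $\lambda$, including a term $1/(\lambda^3\sqrt M)$. Taking $\lambda=n^{-1/2}$, they conclude that $M$ need only grow mildly with $n$. They regard the powers of $\lambda$ as an artifact of the comparator. Their synthetic experiment is encouraging in this respect: on noise-free tasks, IKML matches an oracle that knows the kernel and tunes $\lambda$.

One might therefore hope for a guarantee against this oracle that is polynomial in $n$, the dimension $d$ and $\log(1/\lambda)$, at least when the tasks really come from a translation-invariant kernel. We show that such a guarantee is possible with two examples per task and impossible with four.

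**Contributions** All our theorems concern stationary Gaussian environments on $\{0,1\}^d$ with task-dependent input distributions.

Our main result, Theorem 1, is a lower bound for each fixed $n\ge4$. Up to polynomial factors in $d$, order $1/\lambda$ frequencies and tasks can be necessary, even when $1/\lambda$ is superpolynomial in $d$. Unlimited training data cannot overcome the bound on frequencies, and no change of inner algorithm can overcome the bound on tasks. Theorem 2 shows that, for $d=n^2$, very low noise and accuracy of order $1/n$, the dependence on $n$ can be nearly exponential.

Theorem 3 gives complementary upper bounds. The power of $1/\lambda$ in Theorem 1 is optimal, and for $n\le2$ the dependence on $\lambda$ disappears. These upper bounds use freely weighted frequencies and make no claim of computational efficiency. The case $n=3$ remains open.

**Related Work** Transfer bounds for ridge regression with a learned representation are typically polynomial in $1/\lambda$ [Maurer, 2009, Denevi et al., 2018]. Lucas et al. [2020] and Konobeev et al. [2021] prove meta-learning lower bounds for Gaussian linear models.

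Random features were introduced by Rahimi and Recht [2007] and analyzed for KRR by Rudi and Rosasco [2017]. Avron et al. [2017] show that ordinary sampling can need order $1/\lambda$ features for spectral approximation, and that reweighting can do much better. Erdélyi et al. [2020] bound the total leverage of $n$-term exponential sums by $O(n^{3/2})$ and $O(n\log n)$ for Gaussian and Laplace measures on the line. Our results rule out any $\mathrm{poly}(n,d)$ analogue for arbitrary spectral measures. Lower bounds such as that of Yehudai and Shamir [2019] compare fixed features with a nonlinear model. Here the frequencies are optimized and the comparator is itself KRR.

The combinatorial objects we use are known. They come from the set systems of Grolmusz [2000], which build on Barrington et al. [1994], and from the locally decodable codes of Efremenko [2012] and Dvir et al. [2011]. Our contribution is to turn local decodability into lower bounds on few-shot transfer risk. We also use sign counting as in Goldberg and Jerrum [1995].

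The leverage estimate behind the two-shot bound is a variant of abelian Cayley graph sparsification [Khanna et al., 2024, Basu et al., 2026]. We prove the version we need by the entropy method for random walks [see e.g. Benjamini et al., 2015].

**Organization** Sec. 2 fixes the setting and Sec. 3 constructs the hard environments. Secs. 4 and 5 present the lower and upper bounds, and Sec. 6 lists open questions. The appendices contain the remaining proofs.

## 2 META-LEARNING PROBLEM

Logarithms are natural. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Stationary Environments** Let $\mathcal X=\{0,1\}^d$. A finite nonnegative measure $\tau$ on $\mathbb R^d$ defines the Bochner kernel
$$K_\tau(x,x')=\int\cos\langle\omega,x-x'\rangle\,d\tau(\omega).$$
A *stationary environment* consists of a measure $\tau$ of mass at most $2$, a noise level $\sigma\in(0,1]$, and a distribution $\Pi$ over distributions on $\mathcal X$.

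To generate a task, draw $\nu\sim\Pi$ and, independently, a centered Gaussian process $f$ with covariance $K_\tau$. The examples of the task are independent pairs $(x,y)$ with $x\sim\nu$ and $y=f(x)+\sigma\xi$, where $\xi$ is standard Gaussian.

**Transfer Risk** A *rule* $g$ maps a training set $D$ of $n$ examples and an input $x$ to a prediction. Its transfer risk is
$$\mathcal E(g)=\mathbb E\,(g(D,x)-y)^2,$$
where $D$ and $(x,y)$ come from the same random task. The KRR rule with kernel $K$ and parameter $\lambda>0$ is
$$g_{K,\lambda}(D,x)=k^\top(G+n\lambda I)^{-1}\mathbf y .$$
Here $G$ is the training Gram matrix, $k=(K(x_l,x))_{l\le n}$, and $\mathbf y$ contains the training labels.

The *oracle* $g^*$ uses $K_\tau$ and $\lambda_*=\sigma^2/n$. It computes the conditional mean of $y$, so its risk $\mathcal E^*$ is optimal among all rules. The *excess risk* of $g$ is
$$\mathcal E(g)-\mathcal E^*=\mathbb E\,(g(D,x)-g^*(D,x))^2.\tag{1}$$

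**Frequencies and Tasks** An *$M$-frequency rule* is a KRR rule whose spectral measure is supported on at most $M$ points. Its frequencies, nonnegative weights and $\lambda>0$ are arbitrary. The transfer risk of IKML with $M$ Fourier features is an average of the risks of such rules, whatever network generates the frequencies.

A *meta-algorithm* is a possibly randomized map from independent tasks to a rule. In our lower bounds it sees the entire data distribution of each training task. In our upper bounds it sees $n$ training examples and one validation example per task.

## 3 ISOLATING FREQUENCIES

### 3.1 ISOLATING SYSTEMS

An *isolating system* with $s$ terms, size $L$ and dimension $m$ consists of signs $a_1,\dots,a_s\in\{\pm1\}$, points $x_{j,l}\in\{0,1\}^m$ for $j\le L$ and $l\le s$, and frequencies $\omega_1,\dots,\omega_L\in\mathbb R^m$. We require the sums $F_j(\omega)=\sum_l a_le^{i\langle\omega,x_{j,l}\rangle}$ to satisfy
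$$F_j(\omega_r)=0\quad(r\ne j),\qquad |F_j(\omega_j)|\ge1.\tag{2}$$
Thus any one amplitude in a superposition of $L$ waves can be read from $s$ of its values. We may decrease $L$ by discarding indices and increase $m$ by padding with zeros.

The next two examples are standard matching vector constructions, written on the cube.

**Example 1** (A Constant Number of Terms). *Fix $t\ge2$. For all large $m$ there is an isolating system with $2^t$ terms, dimension $m$ and size at least $\exp\big(c_t(\log m)^t/(\log\log m)^{t-1}\big)$.*

*Proof.* Let $p_1<\dots<p_t$ be the first $t$ primes and let $k\ge2$. Let $q_h$ be the least power of $p_h$ exceeding $k^{1/t}$. Then $q_h\le p_tk^{1/t}$ and $\prod_hq_h>k$.

Index the system by the $k$-element subsets of $[k^2]$. There are $t$ blocks of coordinates, and block $h$ has one coordinate for each $S\subseteq[k^2]$ with $|S|<q_h$. Define
$$u_A^h(S)=\mathbf 1[S\cap A=\emptyset],\qquad v_B^h(S)=(-1)^{|S|}\mathbf 1[S\subseteq B].$$
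With $w=|B\setminus A|$, we have
$$\langle v_B^h,u_A^h\rangle=\sum_{0\le r<q_h}(-1)^r\binom wr .$$
This equals $1$ when $w=0$. Otherwise it equals $(-1)^{q_h-1}\binom{w-1}{q_h-1}$, which by Lucas' theorem is divisible by $p_h$ unless $q_h$ divides $w$.

Index the terms by $e\in\{0,1\}^t$. Put $\phi_h=2\pi\lfloor p_h/2\rfloor/p_h\in[2\pi/3,\pi]$ and
$$a_e=(-1)^{\sum_h e_h},\qquad x_{A,e}=(e_hu_A^h)_h,\qquad \omega_B=(\phi_hv_B^h)_h.$$
Then
$$F_A(\omega_B)=\prod_{h=1}^t\Big(1-\exp\big(i\phi_h\langle v_B^h,u_A^h\rangle\big)\Big).$$
If $A=B$, every factor has modulus at least $\sqrt3$. If $A\ne B$, then $1\le w\le k$, so some $q_h$ does not divide $w$ and the corresponding factor vanishes.

The size is $\binom{k^2}{k}\ge k^k$ and the dimension is at most $t(k^2+1)^{p_tk^{1/t}}$. Take $k=\lfloor(c\log m/\log\log m)^t\rfloor$ with $c$ sufficiently small in terms of $t$. □

**Example 2** (Many Terms). *For every $s\ge2$ there is an isolating system with $s$ terms, dimension $2(s-1)^2$ and size $2^{s-1}$.*

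*Proof.* Use the $(s-1)$-element subsets of $[2s-2]$, of which there are at least $2^{s-1}$. Let $a_l=1$. Let $x_{A,l}$ consist of $l-1$ copies of the indicator vector of $A^c$, followed by $s-l$ zero blocks. Let $\omega_B$ consist of $s-1$ copies of the indicator vector of $B$, multiplied by $2\pi/s$. Since $0\le|B\setminus A|<s$,
$$F_A(\omega_B)=\sum_{l=0}^{s-1}e^{2\pi il|B\setminus A|/s}=s\,\mathbf 1[A=B].\qquad\square$$

### 3.2 HARD ENVIRONMENTS

We will hide one bit in each of the $L$ frequencies. Each can have spectral mass only about $1/L$, so it barely affects the labels. The construction must nevertheless make that bit change the optimal prediction by a constant.

Fix an isolating system of size $L$ and dimension $d-s$, with an even number $s\le n$ of terms. Let $\kappa$ be a sufficiently small absolute constant and put
$$\delta^2=\kappa^2/(Ls^3).$$

**Inputs** Let $z_{j,l}=(x_{j,l},e_l)\in\{0,1\}^d$, where $e_l$ is the $l$-th basis vector of $\mathbb R^s$. The distribution $\nu_j$ gives mass $1/(n+1)$ to the origin and spreads the rest uniformly over $z_{j,1},\dots,z_{j,s}$. To sample from $\Pi$, draw $j$ uniformly from $[L]$ and return $\nu_j$.

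**Spectral Measures** Let $Z$ be uniform among the vectors in $\{\pm1\}^s$ with sum zero. Let $\chi$ be an independent sign with mean $1/2$. Define $\theta\in[0,2\pi)^s$ by
$$e^{i\theta_l}=\chi a_l\big(\delta+i\sqrt{1-\delta^2}\,Z_l\big),\tag{3}$$
and let $\tau_{\rm base}$ be the law of $(0,\theta)\in\mathbb R^{d-s}\times\mathbb R^s$. For $b\in\{0,1\}^L$, set
$$\tau_b=\tau_{\rm base}+\sum_{r=1}^Lb_r\,\frac{s^2\delta^2}{|F_r(\omega_r)|^2}\,\mathrm{Dirac}_{(\omega_r,0)}.\tag{4}$$
The added mass is at most $\kappa^2/s$. Write $\rho_b$ for the environment $(\tau_b,\sigma,\Pi)$.

## 4 LOWER BOUNDS

Call a family of environments *$(M,T,\varepsilon)$-hard* if both of the following hold.

1. In some member of the family, every $M$-frequency rule has excess risk at least $\varepsilon$.
2. Every meta-algorithm that receives at most $T$ tasks has expected excess risk at least $\varepsilon$ in some member of the family.

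**Theorem 1.** *Fix $n\ge4$ and let $t=\lfloor\log_2n\rfloor$. There are $c>0$ and $d_0$, depending only on $n$, with the following property. Let $d\ge d_0$ and $0<\sigma\le c$, and put*
$$N=\min\left\{\frac1{\sigma^2},\ \exp\Big(\frac{c(\log d)^t}{(\log\log d)^{t-1}}\Big)\right\}.$$
*Then some family of stationary environments on $\{0,1\}^d$, with noise level $\sigma$ and a common $\Pi$, is*
$$\Big(\frac{cN}{d\log d},\ cN,\ c\Big)\text{-hard}.$$
*Each task is supported on $2^t+1$ inputs.*

**Theorem 2.** *Let $n$ be sufficiently large, $d=n^2$ and $0<\sigma^2\le e^{-n/\log n}$. Some family of stationary environments on $\{0,1\}^d$, with noise level $\sigma$ and a common $\Pi$, is $(e^{cn/\log n},e^{cn/\log n},c/n)$-hard.*

Both theorems follow from one reduction. Let $P_{n,s}$ be the probability that $n$ independent uniform draws from $[s]$ cover $[s]$.

**Proposition 1.** *In the construction of Sec. 3.2, suppose that $L\ge16$ and $\sigma\le\kappa\delta$. Then the family $(\rho_b)_b$ is*
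$$\Big(\frac{cL}{d\log(nd)},\ cL,\ \frac{cP_{n,s}}n\Big)\text{-hard}.$$

*Proof Sketch.* On a task with input distribution $\nu_j$, the base process reveals information about $f(0)$ through the contrast $\sum_la_lf(z_{j,l})$, which has size of order $s\delta$. By (2), every hidden wave except the $j$-th cancels from this contrast. If the $j$-th wave is present, it doubles the variance of the contrast and so halves the optimal coefficient. A good rule must therefore encode most bits of $b$. However, $M$ frequencies provide only $O(Md)$ parameters of bounded algebraic degree, and a training task reveals only $O(1)$ bits. Appendix A gives the full proof. □

*Proof of Theorem 1.* Use Example 1 with $s=2^t$ and $m=d-s$. If necessary, reduce its size to $\lfloor\kappa^4/(\sigma^2s^3)\rfloor$, which ensures $\sigma\le\kappa\delta$. For small $c$ and large $d_0$, the resulting size is at least $16$ and at least a constant multiple of $N$. Apply Proposition 1, using $P_{n,s}\ge s!/s^s$. □

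*Proof of Theorem 2.* Use Example 2, where $s$ is the largest even integer not exceeding $n/\log(2n)$. For large $n$ we have $2(s-1)^2+s\le n^2$ and $e^{-n/\log n}\le\kappa^4/(2^{s-1}s^3)$. Moreover, $P_{n,s}\ge1-se^{-n/s}\ge1/2$. Apply Proposition 1. □

To see the main consequence, take $n=4$ and choose $\sigma$ so that the two terms defining $N$ agree. Then $\log(1/\lambda_*)=O(\log^2d)$, while the required numbers of frequencies and tasks are $d^{\Omega(\log d/\log\log d)}$. Hence no guarantee against the oracle can be polynomial in $d$ and $\log(1/\lambda_*)$.

Comparing instead with each task's regression function, the alternative discussed by Falk et al. [2022], only increases the excess risk. The bound on tasks also covers their neural random features and any deep or conditional meta-learner.

The bound on frequencies does not need Gaussian labels. Let $|\tau|$ be the mass of $\tau$, and replace $f$ by the sinusoid $\sqrt{2|\tau|}\cos(\langle\omega,x\rangle+\psi)$, with $\omega\sim\tau/|\tau|$ and $\psi$ uniform on $[0,2\pi)$. Replace $\xi$ by a random sign. All second moments, and hence the risks of all KRR rules, are unchanged. The same gap to the best Bochner kernel therefore occurs for sinusoid regression with labels in $[-3,3]$.

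## 5 UPPER BOUNDS

An *$n$-term sum* is a function $F(\omega)=\sum_{l\le n}a_le^{i\langle\omega,x_l\rangle}$ with $a\in\mathbb R^n$ and $x_l\in\mathcal X$. Let $\Lambda_n(d)$ be the supremum of the sizes of collections of frequencies $\omega_j$, weights $\eta_j>0$ and $n$-term sums $F_j$ such that, for every $j$,
$$F_j(\omega_j)\ne0,\qquad\sum_{r\ne j}\eta_r|F_j(\omega_r)|^2\le\tfrac1{10}\,\eta_j|F_j(\omega_j)|^2.\tag{5}$$
This is an approximate, weighted version of (2).

**Theorem 3.** *Let $0<\varepsilon\le1/2$, and choose any one of*

- *(a) $S=2n/\sigma^2=2/\lambda_*$;*
- *(b) $S=Cd\log(2d)$, provided that $n\le2$;*
- *(c) $S=100\,d\,\Lambda_n(d)$.*

*Put $M=\lceil32S(nd+1/\varepsilon)\rceil$. In every stationary environment on $\{0,1\}^d$ with noise level $\sigma$, some $M$-frequency rule has risk at most $(1+\varepsilon)\mathcal E^*$. Moreover, a meta-algorithm that returns an $M$-frequency rule with clipped predictions attains expected excess risk $O(\varepsilon)$ from*
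$$T=O\big(Md\log(2nd)\,\varepsilon^{-2}\log^2(1/\varepsilon)\big)$$
*tasks.*

The proof is in Appendix B. For fixed $n\ge4$ and sufficiently small constant accuracy, part (a) matches Theorem 1 up to $\mathrm{poly}(d)$ whenever $N=\sigma^{-2}$. Part (b) shows that Theorem 1 has no analogue for two shots. Part (c) is a partial converse to our construction: a superpolynomial lower bound is possible only if approximate isolating systems of superpolynomial size exist.

The bound on $M$ is specific to Fourier features. Appendix B.4 shows that in every stationary environment, some unrestricted feature map of dimension $O(nd+n/\varepsilon)$ attains risk $(1+\varepsilon)\mathcal E^*$. Thus learned representations can be superpolynomially more compact than learned Fourier features, even though the optimal kernel is translation invariant. The lower bound on tasks still applies to them.

## 6 CONCLUSION AND FUTURE WORK

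Polynomial dependence on $1/\lambda$ is unavoidable in kernel meta-learning, already for four-shot tasks drawn from a correctly specified stationary process. In the same model it can be removed for two-shot tasks. Three questions remain.

*i) Three shots.* Do $\mathrm{poly}(d)$ frequencies and tasks suffice for $n=3$? By Theorem 3, a polynomial bound on $\Lambda_3(d)$ would be enough.

*ii) Vanishing noise.* What is the four-shot complexity when $\sigma^{-2}$ exceeds the second term in $N$? Our bounds do not meet there.

*iii) Input distributions.* Our hard tasks have small, structured supports. Which regularity conditions on the inputs restore polynomial guarantees?

## REFERENCES

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.

D. Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity*, 1994.

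A. Basu, P. Kothari, R. Meka, and S. Tudose. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261, 2026.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

G. Denevi, C. Ciliberto, D. Stamos, and M. Pontil. Incremental learning-to-learn with statistical guarantees. *UAI*, 2018.

Z. Dvir, P. Gopalan, and S. Yekhanin. Matching vector codes. *SIAM J. Comput.*, 2011.

K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.

T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.

J. I. T. Falk, C. Ciliberto, and M. Pontil. Implicit kernel meta-learning using kernel integral forms. *UAI*, 2022.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

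V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.

S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. *SODA*, 2024.

M. Konobeev, I. Kuzborskij, and C. Szepesvári. A distribution-dependent analysis of meta-learning. *ICML*, 2021.

J. Lucas, M. Ren, I. Kameni, T. Pitassi, and R. Zemel. Theoretical bounds on estimation error for meta-learning. arXiv:2010.07140, 2020.

A. Maurer. Transfer bounds for linear feature learning. *Machine Learning*, 2009.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 1993.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

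A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

## A PROOF OF PROPOSITION 1

We use two standard facts.

**Sign counting** [Warren, 1968, Pollack and Roy, 1993]. If $L\ge v$, then $L$ polynomials of degree at most $\Delta$ in $v$ real variables realize at most $(8e\Delta L/v)^v$ sign vectors in $\{-1,0,1\}^L$.

**Gaussian divergence.** If $\Sigma$ and $\Sigma'$ have all eigenvalues in $[1/4,4]$, then
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)\le C\|\Sigma-\Sigma'\|_F^2.\tag{6}$$
This follows from the formula $\frac12\sum_l(\mu_l-1-\log\mu_l)$ for the divergence, where the $\mu_l$ are the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. The constant does not depend on the dimension.

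### A.1 NORMALIZED OBSERVATIONS

A *pattern* is a sequence $\gamma\in[s]^n$ containing every element of $[s]$. Given $j$, consider the event that the test input is $0$ and the training inputs are $z_{j,\gamma_1},\dots,z_{j,\gamma_n}$ for some pattern $\gamma$. All patterns are equally likely, and the event has probability
$$p=\frac1{n+1}\Big(\frac n{n+1}\Big)^nP_{n,s}\ge\frac{P_{n,s}}{e(n+1)}.$$

Fix $b$, $j$ and $\gamma$. Let $\bar y_l$ be the average label observed at $z_{j,l}$, and put $u_l=a_l\bar y_l$. Let the columns of $O\in\mathbb R^{s\times(s-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Define
$$Y=f(0),\qquad U=\frac{\mathbf 1^\top u}{s\delta},\qquad W=\sqrt{\frac{s-1}{s(1-\delta^2)}}\;O^\top u.$$
The square root is at most $1$. The pair $(U,W)$ is an invertible linear image of $\bar y$.

**Lemma 1.** *For $\beta\in\{0,1\}$, let*
$$\Sigma_\beta=\begin{pmatrix}1&1/2\\1/2&1+\beta\end{pmatrix}\oplus I_{s-1}.$$
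*For every $0\le\sigma\le\kappa\delta$, we have $\|\mathrm{Cov}(Y,U,W)-\Sigma_{b_j}\|_F\le6\kappa$.*

*Proof.* The covariance is a sum of three contributions.

*The base measure.* We have $\mathbb E ZZ^\top=\frac s{s-1}OO^\top$. By (3), this contribution satisfies
$$\mathrm{Cov}(u)=\delta^2\mathbf 1\mathbf 1^\top+(1-\delta^2)\frac s{s-1}OO^\top,\qquad \mathrm{Cov}(u,Y)=\frac\delta2\mathbf 1,\qquad\mathrm{Var}(Y)=1.$$
In the coordinates $(Y,U,W)$, it is exactly $\Sigma_0$.

*The added atoms.* By (2) and (4), their contribution to $\mathrm{Var}(U)$ is
$$\sum_rb_r\frac{|F_j(\omega_r)|^2}{|F_r(\omega_r)|^2}=b_j.$$
Their contribution to the $(Y,W)$ block is positive semidefinite, with trace at most $(s+1)\kappa^2/s\le2\kappa^2$. By Cauchy–Schwarz, the two cross blocks together have Frobenius norm at most $2\kappa$.

*The noise.* This contribution is positive semidefinite, with trace at most $\sigma^2/(s\delta^2)+s\sigma^2\le2\kappa^2$.

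The total error is at most $2\kappa+4\kappa^2\le6\kappa$. □

The deviations of the individual labels from their averages are independent of $(Y,U,W)$, and their law does not depend on $b$. The oracle therefore predicts $\mathbb E[Y\mid U,W]$. By Lemma 1 and the Gaussian regression formula,
$$g^*=\frac{U}{2+2b_j}+\langle h,(U,W)\rangle,\qquad\|h\|\le C\kappa.\tag{7}$$

For a rule $g$, let $\bar g_{j,\gamma}(U,W)$ be its prediction at $0$, averaged over those deviations. If this average is undefined on a set of positive measure, the risk is infinite for every $b$ and there is nothing to prove. By (1) and Jensen's inequality, in the environment $\rho_b$,
$$\mathcal E(g)-\mathcal E^*\ge p\;\mathbb E_\gamma\,\frac1L\sum_{j=1}^L\Delta_{j,\gamma},\qquad\Delta_{j,\gamma}=\mathbb E\,(\bar g_{j,\gamma}-g^*)^2,\tag{8}$$
where $\gamma$ is a uniform pattern.

### A.2 THE NUMBER OF FREQUENCIES

For an $M$-frequency rule, $\bar g_{j,\gamma}$ is linear. Let $w_{j,\gamma}$ be its coefficient of $U$, and set
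$$\hat b_j^\gamma=\mathbf 1[w_{j,\gamma}<3/8].$$
If $\hat b_j^\gamma\ne b_j$, then $w_{j,\gamma}$ differs from $1/(2+2b_j)$ by at least $1/8$. Since $\mathrm{Cov}(U,W)\succeq(1-6\kappa)I$, equation (7) gives, for small $\kappa$,
$$\Delta_{j,\gamma}\ge(1-6\kappa)(1/8-C\kappa)^2\ge1/100.\tag{9}$$

We count the possible vectors $\hat b^\gamma$ for a fixed $\gamma$. Describe the rule by $\lambda$, the $M$ weights, and the sine and cosine of each coordinate of each frequency. This uses $v=M(2d+1)+1$ real variables. Differences of inputs lie in $\{-1,0,1\}^d$, so each kernel value is a polynomial of degree at most $d+1$ in these variables.

The coefficient $w_{j,\gamma}$ is the prediction made from the labels $(\delta a_{\gamma_1},\dots,\delta a_{\gamma_n})$, for which $U=1$ and $W=0$. By Cramer's rule it is a ratio of polynomials of degree at most $n(d+1)$, with positive denominator. Hence $\hat b^\gamma$ takes at most
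$$\big(8e\,n(d+1)L/v\big)^v\le e^{L/16}$$
values, provided that $1\le M\le cL/(d\log(nd))$ with $c$ small enough. If $M<1$, only the zero rule is available and the same count holds.

Draw $b$ uniformly. By Hoeffding's inequality, it lies within Hamming distance $L/4$ of a given vector with probability at most $e^{-L/8}$. It therefore lies within that distance of some possible $\hat b^\gamma$ with probability at most $e^{-L/16}<1/2$.

Averaging over $\gamma$, there is one $b$ such that, for at least half of the patterns, every possible $\hat b^\gamma$ has more than $L/4$ errors. By (8) and (9), every $M$-frequency rule has excess risk at least $p/800$ in $\rho_b$.

### A.3 THE NUMBER OF TASKS

We first extract an estimate of $b$ from an arbitrary rule. Let $Q_\beta$ be the law of $(U,W)$ under $\mathcal N(0,\Sigma_\beta)$. For fixed $j$ and $\gamma$, define
$$A_\beta=\Big\{|U|\ge1,\ \Big|\bar g_{j,\gamma}-\frac U{2+2\beta}\Big|\ge\frac18\Big\}.$$
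Let $\hat b_j^\gamma$ be a value of $\beta$ minimizing $Q_0(A_\beta)$. This definition does not involve $b$.

We have $A_0\cup A_1=\{|U|\ge1\}$, which has $Q_0$-probability greater than $0.3$. Also $dQ_1/dQ_0\ge2^{-1/2}$. Thus $\hat b_j^\gamma\ne b_j$ implies
$$Q_{b_j}(A_{b_j})\ge0.15/\sqrt2>0.1.$$
By Lemma 1, (6) and Pinsker's inequality, the true law of $(U,W)$ is within total variation distance $C\kappa$ of $Q_{b_j}$. Using (7), we conclude that an error in bit $j$ forces, for small $\kappa$,
$$\sqrt{\Delta_{j,\gamma}}\ge\tfrac18\sqrt{0.1-C\kappa}-C\kappa\ge1/30.\tag{10}$$

Now draw $b$ uniformly. The data distribution of a training task is determined by its index $j$ and by the values of $f$ on the support of $\nu_j$. These values are equivalent to the noise-free version of $(Y,U,W)$.

The law of $j$ does not depend on $b$. Given $b$ and $j$, Lemma 1 and (6) show that the noise-free vector has divergence at most $C$ from a standard Gaussian. Mutual information is bounded by the average divergence from any fixed law, so
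$$I(b;\text{training tasks})\le CT.$$

Fix $\gamma$ and form $\hat b^\gamma$ from the rule returned by the meta-algorithm. Let $\bar e$ be its expected fraction of errors, and let $H_2$ denote binary entropy in nats. Independence of the bits, Fano's inequality and concavity of $H_2$ give
$$CT\ge\sum_{j=1}^LI(b_j;\hat b_j^\gamma)\ge L\big(\log2-H_2(\bar e)\big).$$
If $T\le cL$ with $c$ small enough, then $\bar e\ge1/4$. By (8) and (10), the expected excess risk, averaged over $b$, is at least $p/3600$. It is therefore at least this large for some $b$. □

## B PROOF OF THEOREM 3

The case $\tau=0$ is trivial. Otherwise, $K_\tau$ is determined by its values at the $3^d$ possible differences of inputs. By Carathéodory's theorem we may assume that $\tau$ has at most $3^d$ atoms $\omega_r$, with weights $\eta_r>0$.

For training inputs $x_1,\dots,x_n$, write $A=G+\sigma^2I$. If $F$ is the sum on these inputs with coefficients $a$, then $a^\top Ga=\sum_r\eta_r|F(\omega_r)|^2$. Define the leverage scores
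$$\alpha_r=\max_{x_1,\dots,x_n}\ \max_{a\ne0}\ \frac{\eta_r|F(\omega_r)|^2}{a^\top Aa}\in(0,1].$$

### B.1 TOTAL LEVERAGE

Each choice of $S$ is at least $1$. We show that each also satisfies $\sum_r\alpha_r\le S$.

**Choice (a)** By Cauchy–Schwarz, $|F|^2\le n\|a\|^2$. Hence $\alpha_r\le n\eta_r/\sigma^2$, and $\sum_r\eta_r\le2$.

**Choice (b)** Put $m=d+1$ and $\zeta_r=(\omega_r,\pi)\in(\mathbb R/2\pi\mathbb Z)^m$. A sum with at most two terms satisfies
$$|F(\omega_r)|^2=(|a_1|-|a_2|)^2+2|a_1a_2|\,(1-\cos\langle\zeta_r,z\rangle),$$
where $z=(x_1-x_2,\mathbf 1[a_1a_2>0])\in\{-1,0,1\}^m$. With $V(z)=\sum_r\eta_r(1-\cos\langle\zeta_r,z\rangle)$, it follows that
$$\alpha_r\le\frac{\eta_r}{\sum_{r'}\eta_{r'}}+\max_{\substack{z\in\{-1,0,1\}^m\\V(z)>0}}\frac{\eta_r(1-\cos\langle\zeta_r,z\rangle)}{V(z)}.\tag{11}$$

Start a random walk on the torus from $\mathcal N(0,I/m)$ modulo $2\pi$. Let it jump by each of $\pm\zeta_r$ at rate $\eta_r/2$. Its density $u_t$ with respect to the uniform probability measure is bounded above and away from zero, and has Fourier coefficients
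$$\hat u_t(z)=\exp\big(-\|z\|^2/(2m)-tV(z)\big).$$
Summing these at $t=0$ gives $u_0\le(1+\sqrt{2\pi m})^m$. Thus the relative entropy $H(t)=\int u_t\log u_t\ge0$ satisfies $H(0)\le m\log(1+\sqrt{2\pi m})$.

Differentiation gives $-H'(t)=\frac12\sum_r\eta_rJ_r(t)$, where
$$J_r(t)=\int\big(u_t(\cdot+\zeta_r)-u_t\big)\big(\log u_t(\cdot+\zeta_r)-\log u_t\big).$$
Apply Pinsker's inequality in both directions. For every $z\in\{-1,0,1\}^m$,
$$J_r(t)\ge\|u_t(\cdot+\zeta_r)-u_t\|_1^2\ge|\hat u_t(z)|^2\,|e^{i\langle\zeta_r,z\rangle}-1|^2\ge2e^{-1-2tV(z)}(1-\cos\langle\zeta_r,z\rangle).$$
Integrating in $t$ shows that the maximum in (11) is at most $e\,\eta_r\int_0^\infty J_r(t)\,dt$. Summing over $r$ gives
$$\sum_r\alpha_r\le1+2eH(0)\le Cd\log(2d).$$

**Choice (c)** Order the scores decreasingly. By the harmonic sum bound, some $k$ satisfies
$$k\alpha_k\ge\frac{\sum_r\alpha_r}{1+d\log3}.$$
For $j\le k$, let $F_j$ attain $\alpha_j$. Keep each index $j\le k$ independently with probability $\alpha_k/20$.

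Given that $j$ is kept, the sum of $\eta_r|F_j(\omega_r)|^2$ over the other kept indices has expectation at most $\eta_j|F_j(\omega_j)|^2/20$. By Markov's inequality, $j$ then satisfies (5) with probability at least $1/2$. Discarding the indices that fail preserves (5) for the others. Hence $\Lambda_n(d)\ge k\alpha_k/40$, and $\sum_r\alpha_r\le100\,d\,\Lambda_n(d)$.

### B.2 SAMPLING THE FREQUENCIES

We use leverage score sampling, as in Avron et al. [2017]. Draw $M$ indices independently with probabilities $q_r=\alpha_r/\sum_{r'}\alpha_{r'}$, and give each sampled frequency the weight $\eta_r/(Mq_r)$. Use $\lambda=\lambda_*$, and mark quantities computed from this kernel with a hat. By the definition of $\alpha_r$,
$$(\eta_r/q_r)\,|F(\omega_r)|^2\le S\,a^\top Aa.\tag{12}$$

For fixed training inputs, $\hat A=\hat G+\sigma^2I$ is therefore an average of $M$ independent positive semidefinite matrices, each with mean $A$ and each bounded by $2SA$.

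The matrix Chernoff bound [Tropp, 2012] states the following. A sum of independent positive semidefinite $n\times n$ matrices, with total mean $I$ and each of norm at most $R$, has least eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$. Apply it with $R=2S/M$ and take a union bound over the $2^{nd}$ sequences of training inputs. With probability at least $1-n2^{nd}e^{-M/(16S)}\ge1/2$,
$$\hat A\succeq A/2\quad\text{for all training inputs}.\tag{13}$$

Fix also a test input $x$. Put $w=A^{-1}k$, $\hat w=\hat A^{-1}\hat k$ and $h=\hat k-\hat Aw$. Then $\hat w-w=\hat A^{-1}h$. On the event (13), the excess risk for these inputs is
$$(\hat w-w)^\top A(\hat w-w)\le2h^\top\hat A^{-1}h\le4h^\top A^{-1}h.\tag{14}$$

Let $Q(\omega)=e^{i\langle\omega,x\rangle}-\sum_lw_le^{i\langle\omega,x_l\rangle}$. Since $k-Gw=\sigma^2w$, the vector $h$ is the centered average, over the sampled indices, of
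$$v_r=\frac{\eta_r}{q_r}\Big(\mathrm{Re}\big[\overline{Q(\omega_r)}\,e^{i\langle\omega_r,x_l\rangle}\big]\Big)_{l\le n}.$$
By (12),
$$v_r^\top A^{-1}v_r=\max_{a\ne0}\frac{(a^\top v_r)^2}{a^\top Aa}\le S\,\frac{\eta_r}{q_r}\,|Q(\omega_r)|^2.$$
Consequently,
$$\mathbb E\,h^\top A^{-1}h\le\frac SM\sum_r\eta_r|Q(\omega_r)|^2=\frac SM\,\mathbb E\Big(f(x)-\sum_lw_lf(x_l)\Big)^2.$$
The last expectation is at most the oracle risk for these inputs. Average over the inputs, and recall that (13) has probability at least $1/2$. Some realization then has excess risk at most $8S\mathcal E^*/M\le\varepsilon\mathcal E^*$.

### B.3 LEARNING THE RULE

The labels are centered Gaussians of variance at most $3$, so $\mathcal E^*\le3$. Let $[\cdot]_B$ denote clipping to $[-B,B]$, and choose $B=C\sqrt{\log(1/\varepsilon)}$ so that $\mathbb E(y-[y]_B)^2\le\varepsilon^2$.

The meta-algorithm minimizes the average validation loss $([g]_B-[y]_B)^2$ over $M$-frequency rules, up to error $\varepsilon$, and returns $[g]_B$.

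The polynomial description in Appendix A.2 applies to every training set and every threshold. If $P\ge v$ instances are pseudo-shattered, it gives $2^P\le(8en(d+1)P/v)^v$. The class therefore has pseudo-dimension $O(Md\log(2nd))$, and clipping does not increase it.

For a $[-B,B]$-valued class of pseudo-dimension $P$ and labels in $[-B,B]$, the expected uniform deviation of the empirical square loss is at most $CB^2\sqrt{P/T}$ [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. For the stated $T$ this is $O(\varepsilon)$.

Clipping is $1$-Lipschitz, so the rule from Appendix B.2 has clipped loss at most $\mathcal E^*+3\varepsilon$. The returned rule thus has expected clipped loss at most $\mathcal E^*+O(\varepsilon)$. Restoring the unclipped label increases the root mean square error by at most $\varepsilon$. The expected excess risk is therefore $O(\varepsilon)$. □

### B.4 UNRESTRICTED FEATURES

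We verify the claim at the end of Sec. 5. Draw independent copies $f_1,\dots,f_M$ of $f$, and use the feature map $M^{-1/2}(f_1,\dots,f_M)$ with $\lambda=\lambda_*$.

The least singular value of an $M\times n$ standard Gaussian matrix is below $\sqrt M-\sqrt n-t$ with probability at most $e^{-t^2/2}$. For $M\ge Cnd$, a union bound therefore gives (13) with probability at least $1/2$.

Put $\mathbf f=(f(x_l))_{l\le n}$ and $R=f(x)-w^\top\mathbf f$. The vector $h$ in (14) is now a centered average of $M$ copies of $R\,\mathbf f$. The quantity $\mathbf f^\top A^{-1}\mathbf f$ is a sum of $n$ squared Gaussians, each of variance at most $1$. By Cauchy–Schwarz,
$$\mathbb E\big[R^2\,\mathbf f^\top A^{-1}\mathbf f\big]\le3n\,\mathbb ER^2.$$
As in Appendix B.2, some realization has excess risk at most $24n\mathcal E^*/M$. Thus $M=O(nd+n/\varepsilon)$ features suffice. □
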